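# Optimism with Stochastic Contexts: The Star Number Replaces the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of the upper confidence bound (UCB) algorithm for contextual bandits with a general reward class and i.i.d. contexts. Its known distribution-free guarantees depend on the eluder dimension, which is infinite even for step functions on the line. We show that the star number, which can be arbitrarily smaller, suffices. With $K$ actions, star number $s$ and confidence radius $\beta$, the unmodified algorithm has regret $O\big(\sqrt{Ks\beta T\log(T/(Ks\beta))}\big)$. A lower bound matches this rate in every parameter, including the logarithm. The star number is also necessary class by class. In the presence of an outside option, UCB has uniformly sublinear regret exactly when the star number is finite at every scale. For convex classes, the star number determines the regret up to a factor $\sqrt{\log T}$. Finally, for infinite action sets, $K$ can be replaced, up to logarithmic factors, by the eluder dimension of a single context.

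## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the reward of that action only. The classical recipe for exploration is optimism: keep the reward models that fit the data, and play the action that looks best under any of them. For general model classes this is the UCB algorithm of Russo and Van Roy (2013). Its regression-oracle form (Foster et al., 2018) performed best overall in the empirical study of Bietti et al. (2021).

We consider the standard stochastic model. In round $t$, a context $x_t\in\mathcal X$ is drawn from an unknown distribution $\mu$, independently of the past. The learner plays $a_t\in\mathcal A$ and receives $r_t\in[0,1]$. Write $z_t=(x_t,a_t)\in\mathcal Z=\mathcal X\times\mathcal A$. Given the past and $z_t$, the reward has mean $f^\star(z_t)$, where $f^\star$ belongs to a known class $\mathcal F\subseteq[0,1]^{\mathcal Z}$. Unless stated otherwise, $|\mathcal A|=K<\infty$. The regret is

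$$
\mathsf{Regret}(T)=\sum_{t=1}^T\Delta(z_t),\qquad \Delta(x,a)=\max_{a'}f^\star(x,a')-f^\star(x,a).
$$

The usual analysis bounds the regret of UCB by $\widetilde O(\sqrt{\mathsf e\beta T})$. Here $\beta$ is the confidence radius, about $\log|\mathcal F|$ for a finite class. The *eluder dimension* $\mathsf e$ is the length of the longest sequence of points in which each point is left undetermined by its predecessors. It reflects a worst-case ordering of the data, and it is of order $N$ for a class of $N$ thresholds.

The *star number* instead requires each point to be left undetermined by all the others. For thresholds it is at most two. Foster et al. (2021) showed that it controls gap-dependent regret under i.i.d. contexts. Their algorithm is randomized and freezes its policy for long epochs, so each epoch yields i.i.d. data.

UCB changes its policy every round and selects its own training data. It can therefore impose an order on that data even though the contexts arrive in random order. To our knowledge, the following question has remained open.

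> **Question 1.** When contexts are i.i.d., does optimism need a bounded eluder dimension? If not, which classes can it learn, and at what rate?

Our contributions are as follows.

1. We bound the regret of UCB by $O\big(\sqrt{Ks\beta T\log(T/(Ks\beta))}\big)$ for every class of star number $s$ and every context distribution (Theorem 2.2). For arbitrary action sets, an eluder condition is needed only among the actions of one context (Theorem 2.3).

2. We prove a matching lower bound (Theorem 3.1). It also shows that UCB can incur regret of order $\sqrt{Ks\beta T}$ when every suboptimal action has gap $1/4$.

3. We characterize the classes on which UCB succeeds against an outside option. For every convex class we find its rate up to a factor $\sqrt{\log T}$ (Theorem 3.2).

### 1.1 Related work

**Optimism with general function classes.** Table 1 lists the closest results. Foster et al. (2018) analyze optimism under moment and implicit-exploration conditions that tie $\mu$ to $\mathcal F$. They also give a class on which it fails. That class is a large star, and Theorem 3.2(i) extends their construction to every class with infinite star number. Bakhtiari et al. (2026) sharpen the eluder analysis by localization, but their dimension still involves a worst-case ordering.

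| Contexts | Assumption | Regret of UCB | Reference |
|---|---|---|---|
| adversarial | eluder dimension $\mathsf e$ | $\widetilde O(\sqrt{\mathsf e\beta T})$ | Russo and Van Roy (2013) |
| i.i.d. | conditions on $\mu$ | $\widetilde O(\sqrt T)$, constants depend on $\mu$ | Foster et al. (2018) |
| i.i.d. | star number $s$ | $\Theta\big(\sqrt{Ks\beta T\log(T/(Ks\beta))}\big)$ | Theorems 2.2, 3.1 |
| i.i.d. | star number $s$, single-context eluder dimension $d$ | $\widetilde O(\sqrt{ds\beta T})$ | Theorem 2.3 |

*Table 1: Regret bounds for UCB.*

**Other algorithms.** Inverse gap weighting (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) and counterfactual confidence bounds (Xu and Zeevi, 2020) achieve regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$ without either dimension. See Qin and Zhang (2026) for a recent extension. These methods replace the UCB rule. Our results concern that rule itself and do not change the minimax rate.

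**Star number.** Hanneke and Yang (2015) introduced the star number, and Foster et al. (2021) defined its scale-sensitive version. Both papers use it to bound disagreement coefficients, and Lemma 2.4 is a bound of that kind. For binary classes, Li et al. (2022) prove that the eluder dimension is finite exactly when the star number and the threshold dimension are both finite.

**Smoothed online learning.** The pairs played by any bandit algorithm form a smoothed sequence (Block et al., 2022). Chen, Qian, Rakhlin and Zhivotovskiy (2026) bound the longest subsequence of high-leverage vectors in such a sequence. Chen and Yu (2026) remove a logarithm from that bound by dominating the law of each subsequence by a product measure. Proposition 2.5 uses their counting argument, with the star number in place of linear dimension. The underlying first-moment calculation is the classical one for increasing subsequences (Hammersley, 1972).

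### 1.2 Notations

Let $[n]=\{1,\dots,n\}$ and $\mathcal G=\{f-f^\star:f\in\mathcal F\}$. For a measure $Q$, write $Q(\phi)=\int\phi\,dQ$. The symbol $\lesssim$ hides a universal constant, and $\widetilde O$ hides logarithmic factors. We assume that maxima over actions are attained. We also assume that suprema over $\mathcal F$ are measurable, which is automatic for countable classes.

## 2 The UCB algorithm

We use the least-squares form of the algorithm, with radius $\beta\ge1$.

> **Algorithm 1: UCB.** For $t=1,\dots,T$:
> 1. Set $L_t(f)=\sum_{i<t}(f(z_i)-r_i)^2$ and $\mathcal F_t=\{f\in\mathcal F:L_t(f)\le\inf_{\mathcal F}L_t+\beta\}$.
> 2. Observe $x_t$ and play an action maximizing the index $\sup_{f\in\mathcal F_t}f(x_t,a)$, breaking ties by any fixed rule.
> 3. Observe $r_t$.

**Definition 1 (Valid radius).** Let $\mathsf E$ be the event that, for all $t\le T$,

$$
f^\star\in\mathcal F_t\qquad\text{and}\qquad\sum_{i<t}(f-f^\star)(z_i)^2\le4\beta\quad\text{for all }f\in\mathcal F_t.
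$$

The radius is *valid* if $\mathbb P(\mathsf E)\ge1-1/T$ for all context and reward distributions.

Our finite-action upper bound uses the confidence sets only through $\mathsf E$. It therefore also covers the sets of Russo and Van Roy (2013).

Let $N(\alpha)$ be the least number of $[0,1]$-valued vectors that suffices, on any $KT$ points, to cover $\mathcal F$ within $\alpha$ in the supremum norm. A standard argument gives the following.

**Lemma 2.1.** *For any $\alpha\ge0$, every $\beta\ge\log(TN(\alpha))+3\alpha T$ is valid. For finite $\mathcal F$ and any action set, every $\beta\ge\log(T|\mathcal F|)$ is valid.*

**Definition 2 (Star number and eluder dimension).** Suppose that points $u_1,\dots,u_m\in\mathcal Z$ have *witnesses* $g_1,\dots,g_m\in\mathcal G$ with $g_i(u_i)>\varepsilon$. The points form

- an *$\varepsilon$-star* if $\sum_{j\ne i}g_i(u_j)^2\le\varepsilon^2$ for all $i$;
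- an *$(\varepsilon,b)$-eluder sequence* if $\sum_{j<i}g_i(u_j)^2\le b$ for all $i$.

The star number $\mathsf s(\varepsilon)$ is the supremum of the sizes of $\gamma$-stars over $\gamma\ge\varepsilon$. The eluder dimension $\mathsf e(\varepsilon)$ is the corresponding supremum for $(\gamma,\gamma^2)$-eluder sequences.

These definitions are one-sided. Replacing $\mathcal G$ by $\mathcal G\cup(-\mathcal G)$ gives the usual star number $\bar{\mathsf s}(\varepsilon)\ge\mathsf s(\varepsilon)$.

**Theorem 2.2.** *Let $\varepsilon,\delta\in(0,1)$ and*

$$
A(\varepsilon)=\varepsilon T+52\sqrt{K\,\mathsf s(\varepsilon)\,\beta T\,\lceil\log_2(1/\varepsilon)\rceil}.
$$

*For every context distribution,*

$$
\mathbb P\big(\mathsf E\text{ holds and }\mathsf{Regret}(T)>A(\varepsilon)+4\log(4/\delta)\big)\le\delta.
$$

*If $\beta$ is valid, then $\mathbb E\,\mathsf{Regret}(T)\le A(\varepsilon)+11$. The term $\varepsilon T$ can be omitted if no gap lies in $(0,\varepsilon]$.*

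Suppose that $\beta$ is valid, the star number is at most $s\ge1$ at every scale, and $T\ge4Ks\beta$. Choosing $\varepsilon=\sqrt{Ks\beta/T}$ gives

$$
\mathbb E\,\mathsf{Regret}(T)\lesssim\sqrt{Ks\beta T\log\frac{T}{Ks\beta}}.\tag{2.1}
$$

**Remark 1 (Regression stumps).** Let $\mathcal X=\mathbb R^p$, and model each action by a stump $x\mapsto c_1\mathbf 1\{x_k<\theta\}+c_2\mathbf 1\{x_k\ge\theta\}$. Moving the threshold along a line shows that $\mathsf e(\varepsilon)=\infty$ whenever $f^\star$ takes a value below $1-\varepsilon$. The eluder bound is then vacuous.

The star number is at most $4pK$. Indeed, fix an action and a side of its true split. Each star point there is cut off from the others by a coordinate half-space, so it is the unique maximizer or minimizer of some coordinate. Lemma 2.1 permits $\beta=O(K\log(pKT))$, and (2.1) gives regret $\widetilde O(\sqrt{pK^3T})$.

**Proof sketch of Theorem 2.2.**

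*Step 1: Domination.* Whatever the learner does, the conditional law of $z_t$ is at most the measure $\nu=\mu\otimes(\text{counting measure})$. Its total mass is $K$.

*Step 2: From regret to eluder subsequences.* On $\mathsf E$, the rounds with gap in $(\gamma,2\gamma]$ form a $(\gamma,4\beta)$-eluder sequence.

*Step 3: Counting orderings.* Among any given points, only $D=O(s\beta/\gamma^2)$ can come last in such a sequence. Hence $m$ points have at most $D^m$ eluder orderings, and a union bound limits the length to $O(\sqrt{KDT})$.

*Step 4: Summing over gaps.* The length $\sqrt{KDT}$ can be far larger than $D$, but it is proportional to $1/\gamma$. Each scale therefore costs only $O(\sqrt{Ks\beta T})$. The scales share the mass of $\nu$, so summing them costs the square root of their number.

The number of actions can also be replaced by a dimension. Define $\mathsf e_{\rm loc}(\varepsilon)$ as $\mathsf e(\varepsilon)$, but allow only sequences whose points share one context. It never exceeds $|\mathcal A|$.

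**Theorem 2.3.** *Let $\mathcal A$ be arbitrary, $\mathcal F$ finite, $T\ge3$ and $\beta\ge\log(T|\mathcal F|)$. Suppose $\bar{\mathsf s}(T^{-1/2})\le s$ and $\mathsf e_{\rm loc}(T^{-1/2})\le d$, where $s,d\ge1$. For every context distribution,*

$$
\mathbb E\,\mathsf{Regret}(T)\lesssim\sqrt{ds\beta T}\,\log^{3/2}T.
$$

### 2.1 Eluder subsequences

The star number enters the upper bounds through one inequality.

**Lemma 2.4.** *For every finite measure $Q$ on $\mathcal Z$ and all $\varepsilon,b>0$,*

$$
Q\{z:\ g(z)>\varepsilon\text{ for some }g\in\mathcal G\text{ with }Q(g^2)\le b\}\le\frac{4b\,\mathsf s(\varepsilon)}{\varepsilon^2}.
$$

Call a random sequence *dominated* by a finite measure $\nu$ if the conditional law of each term, given its predecessors, is at most $\nu$.

**Proposition 2.5.** *Let $z_1,\dots,z_T$ be dominated by $\nu$. Fix a measurable $Z\subseteq\mathcal Z$, $\varepsilon>0$, $b\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $(\varepsilon,b)$-eluder subsequence with terms in $Z$ has length at most*

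$$
\frac{13}{\varepsilon}\sqrt{\nu(Z)\,\mathsf s(\varepsilon)\,bT}+\log(1/\delta).
$$

The order $\sqrt T$ cannot be improved. For the witnesses $\mathbf 1\{z\ge\theta\}$, every increasing subsequence is an eluder sequence.

The proposition also bounds the sum of confidence widths along any dominated sequence.

**Corollary 2.6.** *Let $z_1,\dots,z_T$ be dominated by $\nu$, let $b\ge1$, and set $w_t=\sup\{|g(z_t)|:g\in\mathcal G,\ \sum_{i<t}g(z_i)^2\le b\}$. For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sum_{t=1}^Tw_t\le\varepsilon T+26\lceil\log_2(1/\varepsilon)\rceil\sqrt{\nu(\mathcal Z)\,\bar{\mathsf s}(\varepsilon)\,bT}+4\log(4/\delta).
$$

For i.i.d. contexts this holds with $\nu(\mathcal Z)=K$ under any rule for selecting actions. If the contexts have conditional density at most $C$ relative to a fixed distribution, it holds with $\nu(\mathcal Z)=CK$. At a fixed layer of an episodic Markov decision process, it holds with the coverability coefficient of Xie et al. (2023).

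## 3 Lower bounds for optimism with i.i.d. contexts

**Theorem 3.1.** *Let $K\ge2$ and $s,J\ge1$ be integers, let $\beta\ge1$, and suppose $T\ge512^JKs\beta$. There is an instance with i.i.d. contexts and noiseless rewards such that:*

1. *$|\mathcal F|\le T$, and $\bar{\mathsf s}(\varepsilon)\le s+1$ for all $\varepsilon>0$;*
2. *every suboptimal action has gap at least $4\cdot16^{-J}$;*
3. *under any tie-breaking rule, UCB with radius $\beta$ satisfies*

$$
\mathbb E\,\mathsf{Regret}(T)\ge\frac1{128}\sqrt{(K-1)\,s\,\beta\,TJ}.
$$

**Remark 2 (Rate comparison).** Every $\beta\ge2\log T$ is valid for this class. Taking $J=\lfloor\log_{512}(T/(Ks\beta))\rfloor$ shows that (2.1) is tight up to a universal constant whenever $K,s\ge2$, $\beta\ge2\log T$ and $T\ge512Ks\beta$. Smaller values of $J$ match the gap-dependent form of Theorem 2.2.

For $J=1$, all positive gaps equal $1/4$. The algorithm of Foster et al. (2021) then has regret polylogarithmic in $T$, while UCB pays order $\sqrt T$.

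**Proof idea.** Lower bounds for smoothed online learning let an adversary reveal a hard sequence slowly (Blanchard, 2025; Chen and Yu, 2026). An i.i.d. source cannot follow such a schedule, so we make UCB supply it. Every context offers a default action, whose index falls as it is played. Each other action has an optimistic value that this index crosses at a prescribed time. UCB consequently explores those actions in the order of an eluder sequence. Nesting $J$ schedules with geometrically spaced gaps gains a factor $\sqrt J$ without enlarging the star number.

We next consider individual classes. A large star is harmless if, for example, one action is best under every model. A converse must therefore let the competing reward vary.

**Definition 3 (Outside option).** Fix $\mathcal F_0\subseteq[0,1]^{\mathcal W}$ and $f_0^\star\in\mathcal F_0$. Contexts are pairs $(w,y)\in\mathcal W\times[0,1]$. Under the model $f_0\in\mathcal F_0$, action 1 has mean $f_0(w)$ and action 2 has mean $y$. Let $\mathfrak R(T)$ be the supremum of the expected regret of UCB over all context distributions and all reward distributions consistent with $f_0^\star$.

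This two-action problem has the same star number as $\mathcal F_0$.

**Theorem 3.2.** *For every $\mathcal F_0$ and $f_0^\star$, the following hold.*

*(i) If $\mathsf s(\varepsilon)=\infty$ for some $\varepsilon>0$, then $\mathfrak R(T)\ge\varepsilon T$ for all $T$ and all $\beta\ge1$. If $\mathsf s(\varepsilon)<\infty$ for all $\varepsilon>0$ and $\beta=o(T)$ is valid, then $\mathfrak R(T)=o(T)$.*

*(ii) Suppose $\mathcal F_0$ is convex, $\beta$ is valid and $T\ge2$. Let $\varepsilon_T=\sup\{\varepsilon>0:\mathsf s(\varepsilon)\beta\ge\varepsilon^2T\}$, with $\sup\emptyset=0$. Then*

$$
\varepsilon_TT/12\le\mathfrak R(T)\lesssim(1+\varepsilon_TT)\sqrt{\log T}.
$$

A valid radius $o(T)$ exists whenever the fat-shattering dimension is finite at every scale. This follows from Lemma 2.1, because then $\log N(\alpha)=O(\log^2T)$ for each fixed $\alpha>0$ (Alon et al., 1997).

## 4 Conclusion and outlook

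With i.i.d. contexts and finitely many actions, a bounded star number is enough for optimism to achieve regret $\widetilde O(\sqrt{\beta T})$. An infinite star number makes it fail against an outside option. Long eluder sequences can still prevent UCB from exploiting large gaps.

Our lower bounds concern Algorithm 1 with a fixed radius, and we do not claim that the logarithms in Theorem 2.3 are optimal. Corollary 2.6 controls the sum of exploration bonuses in coverable Markov decision processes. Turning it into sharp regret bounds for bonus-based reinforcement learning is left for future work.

# Appendix

## A Deferred proofs

**Proof of Lemma 2.1.** Condition on $x_1,\dots,x_T$. Later contexts are independent of the first $t$ rounds. Hence $\xi_t=r_t-f^\star(z_t)$ still has conditional mean zero given the past and $z_t$, and it lies in an interval of length one.

For a fixed $[0,1]$-valued $f$, put $g=f-f^\star$ and

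$$
S_t(f)=\sum_{i<t}\Big(2\xi_ig(z_i)-\tfrac12g(z_i)^2\Big).
$$

By Hoeffding's lemma, $e^{S_t(f)}$ is a supermartingale. Take an $\alpha$-cover of $\mathcal F$ on $\{x_1,\dots,x_T\}\times\mathcal A$. Ville's inequality and a union bound show that, with probability at least $1-1/T$, we have $S_t\le\log(TN(\alpha))$ for all $t$ and all members of the cover.

Each summand is 3-Lipschitz in $f(z_i)$, so $S_t(f)\le\beta$ for all $f\in\mathcal F$. For a finite class, use $\mathcal F$ itself as the cover. In either case,

$$
L_t(f)-L_t(f^\star)=\tfrac12\sum_{i<t}g(z_i)^2-S_t(f)\ge\tfrac12\sum_{i<t}g(z_i)^2-\beta.
$$

The right side is at least $-\beta$, so $f^\star\in\mathcal F_t$. For $f\in\mathcal F_t$ the left side is at most $\beta$, so $\sum_{i<t}g(z_i)^2\le4\beta$. ∎

**Proof of Lemma 2.4.** Let $U$ be the set in the statement, and assume $q=Q(\mathcal Z)>0$. Put $n=\lfloor q\varepsilon^2/(2b)\rfloor+1$, and draw $u_1,\dots,u_n$ independently from $Q/q$.

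If $u_i\in U$, choose $g_i$, depending only on $u_i$, with $g_i(u_i)>\varepsilon$ and $Q(g_i^2)\le b$. Then

$$
\mathbb E\Big[\sum_{j\ne i}g_i(u_j)^2\,\Big|\,u_i\Big]\le\frac{(n-1)b}{q}\le\frac{\varepsilon^2}{2}.
$$

Call $i$ good if $u_i\in U$ and this sum is at most $\varepsilon^2$. By Markov's inequality, $i$ is good with probability at least $Q(U)/(2q)$. The good points form an $\varepsilon$-star. Hence

$$
\mathsf s(\varepsilon)\ge\frac{nQ(U)}{2q}\ge\frac{\varepsilon^2Q(U)}{4b}.\qquad∎
$$

**Proof of Proposition 2.5.** Assume $\mathsf s(\varepsilon)<\infty$, and set $D=8b\,\mathsf s(\varepsilon)/\varepsilon^2$.

Consider any finite list of points, with repetitions allowed, and let $Q$ be its counting measure. If an entry comes last in an $(\varepsilon,b)$-eluder ordering, its witness satisfies $Q(g^2)\le b+1\le2b$. By Lemma 2.4, at most $D$ entries can come last. Deleting the last entry leaves an eluder sequence. By induction, at most $D^m$ of the $m!$ orderings of a list of length $m$ are eluder sequences.

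Let $B_m\subseteq Z^m$ be the set of $(\varepsilon,b)$-eluder sequences. The measure $\nu^{\otimes m}$ is invariant under permutations, so averaging over them gives

$$
\nu^{\otimes m}(B_m)\le\frac{(\nu(Z)D)^m}{m!}.
$$

Fix $t_1<\dots<t_m$. Condition on the terms before $t_m$, and bound the conditional law of $z_{t_m}$ by $\nu$. Repeating this for $t_{m-1},\dots,t_1$, as in Chen and Yu (2026), gives

$$
\mathbb P\big((z_{t_1},\dots,z_{t_m})\in B_m\big)\le\nu^{\otimes m}(B_m).
$$

The probability that some subsequence lies in $B_m$ is therefore at most

$$
\binom Tm\frac{(\nu(Z)D)^m}{m!}\le\left(\frac{e^2\nu(Z)DT}{m^2}\right)^m.
$$

Take $m=\big\lceil\max\{13\varepsilon^{-1}\sqrt{\nu(Z)\mathsf s(\varepsilon)bT},\ \log(1/\delta)\}\big\rceil$. Since $8e^2/169<1/e$, the probability is at most $e^{-m}\le\delta$. Outside this event, every eluder subsequence in $Z$ has length at most $m-1$. ∎

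## B Proofs of the upper bounds

**Proof of Theorem 2.2.** Let $\nu(U)=\sum_{a\in\mathcal A}\mu\{x:(x,a)\in U\}$. The event $z_t\in U$ requires $(x_t,a)\in U$ for some $a$, and $x_t$ is independent of the past. Hence $(z_t)$ is dominated by $\nu$, and $\nu(\mathcal Z)=K$.

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. For $j\in[J]$, put

$$
\gamma_j=2^{J-j}\varepsilon,\qquad Z_j=\{z:\gamma_j<\Delta(z)\le2\gamma_j\}.
$$

Then $\varepsilon\le\gamma_j\le2^{1-j}$, and the sets $Z_j$ partition $\{\Delta>\varepsilon\}$.

Suppose $\mathsf E$ holds and $z_t\in Z_j$. Since $f^\star\in\mathcal F_t$,

$$
\sup_{f\in\mathcal F_t}f(z_t)\ge\max_af^\star(x_t,a)>f^\star(z_t)+\gamma_j.
$$

Thus some $g\in\mathcal G$ has $g(z_t)>\gamma_j$ and $\sum_{i<t}g(z_i)^2\le4\beta$. The terms lying in $Z_j$ therefore form a $(\gamma_j,4\beta)$-eluder sequence.

Apply Proposition 2.5 to each $Z_j$ with failure probability $2^{-j}\delta$. On $\mathsf E$, outside an event of probability at most $\delta$,

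$$
\begin{aligned}
\mathsf{Regret}(T)&\le\varepsilon T+\sum_{j=1}^J2\gamma_j\Big(\frac{26}{\gamma_j}\sqrt{\nu(Z_j)\mathsf s(\varepsilon)\beta T}+\log(2^j/\delta)\Big)\\
&\le\varepsilon T+52\sqrt{\mathsf s(\varepsilon)\beta T}\,\sum_{j=1}^J\sqrt{\nu(Z_j)}+4\log(4/\delta).
\end{aligned}
$$

By the Cauchy–Schwarz inequality, $\sum_j\sqrt{\nu(Z_j)}\le\sqrt{JK}$. This proves the tail bound. The term $\varepsilon T$ accounts only for rounds with gap in $(0,\varepsilon]$.

Integrating the tail gives $\mathbb E[\mathsf{Regret}(T)\mathbf 1_{\mathsf E}]\le A(\varepsilon)+4\log4+4<A(\varepsilon)+10$. If $\beta$ is valid, the complement of $\mathsf E$ contributes at most 1. ∎

**Proof of Corollary 2.6.** With $\gamma_j$ as above, the rounds with $\gamma_j<w_t\le2\gamma_j$ form a $(\gamma_j,b)$-eluder sequence for $\mathcal G\cup(-\mathcal G)$. The proofs of Lemma 2.4 and Proposition 2.5 apply unchanged to this class. Use the proposition with $Z=\mathcal Z$ and failure probability $2^{-j}\delta$, multiply by $2\gamma_j$, and sum over $j$. ∎

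**Proof of Theorem 2.3.** As in Xu and Zeevi (2020), we follow the actions that the algorithm would have played at a fixed context. Let $\pi_t(x)$ be its action in round $t$ if $x_t=x$. Then

$$
\mathbb E\,\mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\int\Delta(x,\pi_t(x))\,d\mu(x).\tag{B.1}
$$

Define a measure $Q_t$, of mass $t-1$, by $Q_t(\phi)=\sum_{i<t}\int\phi(x,\pi_i(x))\,d\mu(x)$.

*Step 1: An envelope for the confidence set.* A random variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Hence $\exp\big(Q_t(g^2)/2-\sum_{i<t}g(z_i)^2\big)$ is a supermartingale for each $g\in\mathcal G$. With probability at least $1-1/T$, for all $g$ and $t$,

$$
Q_t(g^2)\le2\sum_{i<t}g(z_i)^2+2\beta.
$$

We work on the intersection of this event with $\mathsf E$. Its complement contributes at most 2 to (B.1). On the intersection, every $f\in\mathcal F_t$ satisfies $|f-f^\star|\le W_t$, where

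$$
W_t(z)=\max\{|g(z)|:g\in\mathcal G,\ Q_t(g^2)\le10\beta\}.
$$

Lemma 2.4, applied to $\mathcal G\cup(-\mathcal G)$, gives $Q_t\{W_t>\gamma\}\le40\beta s/\gamma^2$ for $\gamma\ge T^{-1/2}$. Integrating yields

$$
Q_t(W_t^2)\le B:=1+40\beta s\log T.
$$

Thus $V_t(x)=\sum_{i<t}W_t(x,\pi_i(x))^2$ satisfies $\mu(V_t)\le B$.

*Step 2: Counting at one context.* Fix $x$, $\gamma\in[T^{-1/2},1]$ and $\lambda\ge\gamma^2/2$. Consider the rounds with $\Delta(x,\pi_t(x))>\gamma$ and $V_t(x)\le\lambda$. By optimism, their pairs $(x,\pi_t(x))$ form a $(\gamma,\lambda)$-eluder sequence.

Keep each term independently with probability $\gamma^2/(2\lambda)$. By Markov's inequality, with probability at least $\gamma^2/(4\lambda)$ a given term is kept and its witness has squared sum at most $\gamma^2$ on the kept predecessors. Such terms form a $(\gamma,\gamma^2)$-eluder sequence, whose length is at most $d'=\min\{d,T\}$. The original sequence therefore has length at most $4\lambda d'/\gamma^2$.

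*Step 3: Integration.* We have $\mu\{V_t>\lambda\}\le B/\lambda$. Take $\lambda=\frac\gamma2\sqrt{TB/d'}$, which is at least $\gamma^2/2$. Then

$$
\sum_{t=1}^T\mu\{x:\Delta(x,\pi_t(x))>\gamma\}\le\frac{4\lambda d'}{\gamma^2}+\frac{TB}{\lambda}=\frac{4\sqrt{d'TB}}{\gamma}.
$$

Integrating over $\gamma$ bounds the sum in (B.1) by $\sqrt T+2\sqrt{dTB}\log T$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

**Parameters.** Set

$$
k=K-1,\qquad\Lambda=\sqrt{ksJ\beta T},\qquad M=\frac{\Lambda}{sJ\beta},\qquad\gamma_j=\frac{16^{j-J}}4\quad(j\in[J]).
$$

The assumption on $T$ implies $\gamma_1^2T\ge16ksJ\beta$. Hence $\gamma_1T\ge4\Lambda$ and $\gamma_1M\ge4k$. It also implies $sM\le\sqrt{skT}\le T/22$. Put

$$
n_j=16^{j-1}\lceil\gamma_1M\rceil,\qquad H=n_J\Big\lfloor\frac{T}{4n_J}\Big\rfloor,\qquad\tau_j=\frac H{n_j}.
$$

Then $k\le\gamma_jM\le n_j\le2\gamma_jM$, so $sn_J\le T/44$ and $T/8\le H\le T/4$. The $\tau_j$ are positive integers with $\tau_j=16\tau_{j+1}$.

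Let $h(n)=\sqrt{\beta/n}$. Since $H-1\ge T/16$, we have $h(H-1)\le\gamma_1$.

**Environment.** There is a *default* $o$, and there are *items* $v=(c,j,i)$ with chain $c\in[s]$, level $j\in[J]$ and $0\le i<n_j$.

To draw a context, choose $(c,j)$ uniformly, and then choose $k$ distinct items of that chain and level uniformly. The $K$ actions offered are these items and $o$. Every model depends only on the item or default played.

The true means are $f^\star(o)=1/2$ and $f^\star(v)=1/2-\gamma_j$. Rewards equal their means, so

$$
\mathcal F_t=\Big\{f:\sum_{t'<t}(f-f^\star)(z_{t'})^2\le\beta\Big\}.
$$

**Function class.** Give $v=(c,j,i)$ a release time and a height,

$$
\rho(v)=H+i\tau_j,\qquad\eta(v)=\gamma_j+h\big(\rho(v)-\tfrac12\big)\le2\gamma_j.
$$

Order each chain by release time, putting lower levels first in a tie. Write $v\preceq v'$ for this order. Items in different chains are incomparable. Define

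$$
g_v(v')=\min\{\eta(v),\eta(v')\}\,\mathbf 1\{v\preceq v'\},\qquad g_v(o)=0.
$$

The class $\mathcal F$ consists of $f^\star$, all functions $f^\star+g_v$, and the functions $f^\star+h(n)\mathbf 1_{\{o\}}$ for integers $H-1\le n\le2H$. All values lie in $[1/4,3/4]$, and $|\mathcal F|\le H+3+2sn_J\le T$.

**Star number.** Every model is at least $f^\star$, so the one-sided and two-sided star numbers agree. An $\varepsilon$-star contains the default at most once.

Suppose it contains two items $v\preceq v'$. The witness of $v$ is some $g_u$ with $u\preceq v$ and $\eta(u)>\varepsilon$. Since $v'$ also has a witness, $\eta(v')>\varepsilon$. Then $g_u(v')>\varepsilon$, contradicting the star condition. Each chain thus contributes at most one point, and the star number is at most $s+1$.

**Behavior of UCB.** For the analysis, let the algorithm run forever. Let $O_t$ be the number of plays of $o$ before round $t$. The model $f^\star+h(n)\mathbf 1_{\{o\}}$ lies in $\mathcal F_t$ exactly when $O_t\le n$. So the index of $o$ is

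- at least $\frac12+h(\rho(v)-1)$ if $O_t<\rho(v)$;
- at most $\frac12+h(\rho(v))$ if $O_t\ge\rho(v)$.

The largest value of any model at $v$ is $\frac12+h(\rho(v)-\frac12)$, and $f^\star+g_v$ attains it. This gives the first two of the following facts.

- **(a)** The item $v$ is not played while $O_t<\rho(v)$.
- **(b)** If $O_t\ge\rho(v)$, the item $v$ is offered, and $f^\star+g_v\in\mathcal F_t$, then $o$ is not played.
- **(c)** An item of level $j$ is played at most $\beta/\gamma_j^2+1\le2\beta/\gamma_j^2$ times.

For (c), a played item has index at least $1/2$, so some surviving model exceeds $f^\star$ there by at least $\gamma_j$. Fact (c) also implies $O_t\to\infty$.

**Survival of the witnesses.** The *window* of $v=(c,j,i)$ consists of the rounds with $\rho(v)\le O_t<\rho(v)+\tau_j$. Consider a round in this window. By (a), every previously played item on which $g_v$ is nonzero has release time in $[\rho(v),\rho(v)+\tau_j)$.

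Release times at levels up to $j$ lie in $H+\tau_j\mathbb Z$. By the ordering of ties, the only such item at those levels is $v$ itself. At level $j+l$ there are at most $16^l$ such items. By (c), the higher levels contribute at most

$$
\sum_{l\ge1}16^l\cdot\frac{2\beta}{256^l\gamma_j^2}\cdot4\gamma_j^2=\frac{8\beta}{15}
$$

to the loss of $f^\star+g_v$.

Put $m_j=\beta/(32\gamma_j^2)$, which is at least $1/2$. Up to $m_j$ plays of $v$ add at most $\beta/8$ to this loss. Hence $f^\star+g_v\in\mathcal F_t$ at each of the first $\lfloor m_j\rfloor+1$ offers of $v$ in its window.

By (b), each of those rounds has regret $\gamma_j$, which we charge to $v$. No round is charged twice, because its context determines $(c,j)$ and $O_t$ then determines $i$.

**Counting offers.** The window of $v$ lasts at least $\tau_j$ rounds, and its start is determined by earlier rounds. The number $X_v$ of offers of $v$ in its first $\tau_j$ rounds is therefore binomial. Its mean is

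$$
\tau_j\cdot\frac{k}{sJn_j}=\frac{kH}{sJn_j^2}\ge\frac{kT}{32\,sJ\gamma_j^2M^2}=m_j.
$$

So $X_v$ stochastically dominates a binomial variable $X$ with mean exactly $m_j$. We have $\min\{X,m_j\}\ge X-X^2/(4m_j)$ and $\mathbb EX^2\le m_j^2+m_j$. Therefore

$$
\mathbb E\min\{X_v,m_j\}\ge\frac{3m_j-1}{4}\ge\frac{m_j}4.
$$

Let $Y=\sum_v\gamma_j\min\{X_v,m_j\}$, where $j$ denotes the level of $v$. The total charge is at least $Y$. Moreover,

$$
\sum_v\gamma_jm_j=s\sum_{j=1}^J\frac{n_j\beta}{32\gamma_j}\in\Big[\frac\Lambda{32},\frac\Lambda{16}\Big].
$$

Hence $\mathbb EY\ge\Lambda/128$, and $Y\le\Lambda/16$ always.

**Returning to horizon $T$.** If $O_{T+1}\ge2H$, every window has ended by round $T$, so $\mathsf{Regret}(T)\ge Y$. Otherwise, at least $T-2H\ge T/2$ of the first $T$ rounds play an item, and $\mathsf{Regret}(T)\ge\gamma_1T/2\ge2\Lambda\ge Y$. Taking expectations gives $\mathbb E\,\mathsf{Regret}(T)\ge\Lambda/128$. ∎

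### C.2 Proof of Theorem 3.2

Both lower bounds use the same instance. Given a $\gamma$-star $w_1,\dots,w_m$ with witnesses $g_i$, let $\mu$ be uniform on the contexts $(w_i,f_0^\star(w_i)+\gamma)$, and use noiseless rewards. These contexts are admissible because $f_0^\star(w_i)+\gamma<f_0^\star(w_i)+g_i(w_i)\le1$.

Action 1 has gap $\gamma$. UCB plays it at the $i$-th context whenever the model $f_0^\star+g_i$ has accumulated loss at most $\beta$.

**Part (i).** Suppose $\mathsf s(\varepsilon)=\infty$. Then $m$ can be arbitrarily large, with $\varepsilon\le\gamma<1$. As $m\to\infty$, the $T$ contexts are distinct with probability tending to one. On that event, the witness of each arriving context has loss at most $\gamma^2\le\beta$, so every round costs $\gamma$. Hence $\mathfrak R(T)\ge\varepsilon T$.

If instead all star numbers are finite and $\beta=o(T)$ is valid, Theorem 2.2 gives $\limsup_T\mathfrak R(T)/T\le\varepsilon$ for every $\varepsilon\in(0,1)$.

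**Part (ii).** Suppose $\mathsf s(\varepsilon)\beta\ge\varepsilon^2T$. By convexity, witnesses may be multiplied by any factor in $[0,1]$. We can therefore choose an $\varepsilon$-star of size $m\ge\varepsilon^2T/\beta$ whose witnesses also satisfy $g_i(w_i)^2\le2\varepsilon^2$.

Given that the $i$-th context arrives in round $t$, its witness has expected loss at most

$$
\frac{t-1}m\sum_{j=1}^mg_i(w_j)^2\le\frac{3\varepsilon^2(t-1)}m\le\frac{3\beta(t-1)}T.
$$

For $t-1\le T/6$, this is at most $\beta/2$. By Markov's inequality, each such round costs $\varepsilon$ with probability at least $1/2$. There are at least $T/6$ such rounds, so $\mathfrak R(T)\ge\varepsilon T/12$. Taking the supremum over $\varepsilon$ proves the lower bound.

For the upper bound, put $\varepsilon=\varepsilon_T+1/T$. If $\varepsilon\ge1$, use $\mathfrak R(T)\le T$. Otherwise $\mathsf s(\varepsilon)\beta<\varepsilon^2T$, and Theorem 2.2 with $K=2$ gives

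$$
\mathfrak R(T)\le\varepsilon T\Big(1+52\sqrt{2\lceil\log_2T\rceil}\Big)+11\lesssim(1+\varepsilon_TT)\sqrt{\log T}.\qquad∎
$$
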